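# The Price of Linear Gain Scheduling for Discrete-Time LPV Models: Sharp Decay-Rate Bounds Independent of the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much decay rate can be lost when a discrete-time *Linear Parameter-Varying* (LPV) system is controlled by a linear law $u=K(\xi)x$ instead of the best causal nonlinear controller. The state and the current parameter $\xi$ are measured, and $\xi$ may vary arbitrarily fast. For $m$ inputs and continuous parameter dependence, the worst-case factor over all state dimensions is exactly $1+\lambda_m$, where $\lambda_m$ is the maximal projection constant of $m$-dimensional normed spaces. The factor equals $2$, $7/3$ and $(3+\sqrt5)/2$ for one, two and three inputs. For polytopic systems it is still exactly $2$ for one input, and of order $\sqrt m$ in general. If the input matrix is also constant, the sharp order drops to $m^{1/4}$, and gains affine in $\xi$ achieve it. Gains that remember the parameter and are restarted every $L$ steps lose at most $(1+L\sqrt m)^{1/L}$. As a consequence, we obtain the exact contraction threshold below which a symmetric convex contractive set can always be scaled into an invariant set of a linear law.

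## 1 Introduction

A *Robust Control Invariant* (RCI) set is usually computed together with a controller that keeps the state inside it. For LPV systems, Gupta et al. (2020) compute parameter-dependent RCI (PD-RCI) sets with a linear parameter-dependent control law (PDCL) $u=K(\xi)x$. Mulagaleti et al. (2023) use a nonlinear vertex law in order to reduce conservatism. This raises the question of how much linearity costs when no restriction is placed on the set or on the method used to find it.

Nonlinear feedback can be strictly better than static linear feedback (Blanchini & Megretski 1999; Blanchini et al. 2007). John's ellipsoid bounds the loss in decay rate by $\sqrt n$ for $n$ states, as it does in stability analysis (Ando & Shih 1998). For switched systems, linear control suffices for stabilization if the controller has enough states (Blanchini et al. 2009) or enough memory of the switching signal (Lee & Dullerud 2006; Alves Lima et al. 2025). The memory length in the last of these works is selected by an estimate involving $\sqrt n$.

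We show that the loss is bounded in terms of the number of inputs $m$ alone. All results concern discrete time, full state feedback and arbitrarily fast parameter variation.

- *Parameter-dependent input matrix:* the worst-case loss is exactly $1+\lambda_m$ for continuous parameter dependence. For polytopic systems it has the same order $\sqrt m$, and is exactly $2$ if $m=1$.
- *Constant input matrix:* the worst-case loss for polytopic systems lies between $0.89\,m^{1/4}$ and $2\,m^{1/4}$.
- *Scheduling memory:* gains restarted every $L$ steps lose at most $(1+L\sqrt m)^{1/L}$, and the exponent of $m$ is sharp.

The upper bound $1+\lambda_m$ applies a classical projection argument (Garling & Gordon 1971) to a single step. A loss in a single step need not affect the decay rate, because the designer may change the Lyapunov function. Our main contribution is to decide when it does. With a varying input matrix, the full loss can be forced at almost every step. With a constant one, a least-squares gain limits it, in order of magnitude, to every second step.

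Section 2 collects the tools, and Section 3 states the problem and the main theorem. Sections 4 and 5 construct the linear laws. Section 6 gives the examples that establish sharpness.

**Notation.** A *body* is a compact, convex, 0-symmetric set with nonempty interior. Its gauge is $\|\cdot\|_{\mathcal S}$ and its polar is $\mathcal S^\circ$. The Euclidean norm is $|\cdot|$, and $|x|_G^2=x^TGx$. Sums of sets are Minkowski sums. For a body $\mathcal S$, we write $\mathcal M(\mathcal S)=\operatorname{conv}\{xx^T:x\in\mathcal S\}$. Comparing support functions gives
$$\Sigma\in a\mathcal M(\mathcal S),\quad ee^T\preceq b\Sigma\quad\Longrightarrow\quad e\in\sqrt{ab}\,\mathcal S.\tag{1}$$

## 2 Preliminaries

Let $\lambda_m$ be the least number such that every $m$-dimensional subspace of every finite-dimensional real normed space is the range of a projection of norm at most $\lambda_m$.

**Lemma 1 (Projection constants).** The number $\lambda_m$ is unchanged if only the ambient spaces $\ell_\infty^N$ are allowed (see Grünbaum 1960). It satisfies $\sqrt{2m/\pi}\le\lambda_m\le\sqrt m$ (Rutovitz 1965; Kadec & Snobar 1971). Moreover, $\lambda_1=1$, $\lambda_2=4/3$ and $\lambda_3=(1+\sqrt5)/2$ (Chalmers & Lewicki 2010; Deręgowska & Lewandowska 2023).

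The next lemma is a form of the equivalence theorem for $D_s$-optimal experiment design (Kiefer 1961; Silvey & Titterington 1973).

**Lemma 2 (Design lemma).** Let $\mathcal G$ be a body, let $\Sigma_0\succ0$, and let $R$ have full column rank $r$. There is $\Sigma\in\Sigma_0+\mathcal M(\mathcal G)$ such that
$$G=\Sigma^{-1}R(R^T\Sigma^{-1}R)^{-1}R^T\Sigma^{-1}$$
satisfies $|g|_G^2\le r$ on $\mathcal G$, and $|e|_G=|e|_{\Sigma^{-1}}$ on the range of $R$.

*Proof.* Minimize $\log\det(R^T\Sigma^{-1}R)$ over $\Sigma=\Sigma_0+\Sigma'$ with $\Sigma'\in\mathcal M(\mathcal G)$. The derivative in a direction $\Delta$ is $-\operatorname{tr}(G\Delta)$. At the minimizer, $\Delta=gg^T-\Sigma'$ gives
$$g^TGg\le\operatorname{tr}(G\Sigma')\le\operatorname{tr}(G\Sigma)=r.$$
The second claim follows from $R^TGR=R^T\Sigma^{-1}R$. ∎

The examples use the following objects. Let $Q\in\mathbb R^{d\times N}$ have full row rank, let the columns of $F$ be a basis of $\ker Q$, and give $\mathbb R^d$ the norm with unit ball $\mathcal Y=Q[-1,1]^N$. Call $Q$ *$\Lambda$-hard* if every right inverse $T:\mathbb R^d\to\ell_\infty^N$ has $\|T\|\ge\Lambda$. Note that $\|T\|=\|TQ\|_\infty$, and that $I-TQ$ is a projection onto $\ker Q$.

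The two parts of the next lemma follow ideas of Daugavet (1963) and Sobczyk (1941), respectively.

**Lemma 3 (Hard matrices).**

*i.* For every $\Lambda<1+\lambda_m$ there is a $\Lambda$-hard $Q$ with $\dim\ker Q=m$.

*ii.* If $N\ge2$ is a power of two, there is a $(\sqrt N/2)$-hard $Q$ with $N$ columns.

*Proof.* *i.* Take an $m$-dimensional subspace of some $\ell_\infty^{N_0}$ onto which every projection has norm at least $\lambda'>\Lambda-1$. Repeat each coordinate $k\ge2$ times, and let $\ker Q$ be the resulting subspace. A projection $P$ onto it still has $\|P\|_\infty\ge\lambda'$, and each of its rows occurs $k$ times. Among the copies of a row of largest $\ell_1$ norm, one has diagonal entry of modulus at most $\|P\|_\infty/k$. Hence
$$\|I-P\|_\infty\ge1+(1-2/k)\lambda',$$
which exceeds $\Lambda$ for large $k$.

*ii.* Let $U$ be the Sylvester–Hadamard matrix divided by $\sqrt N$, so that $U^2=I$ and $\operatorname{tr}U=0$. Take $\ker Q=\ker(U+I)$, which has dimension $N/2$. Since $U(I-TQ)=-(I-TQ)$,
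$$N/2=\operatorname{tr}(UTQ)\le N^{-1/2}\sum_{i,j}|(TQ)_{ij}|\le\sqrt N\,\|TQ\|_\infty.\qquad∎$$

## 3 Problem Statement

Consider the system
$$x^+=A(\xi)x+B(\xi)u+E(\xi)w,\qquad z=C(\xi)x+D(\xi)u,\tag{2}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The parameter $\xi(t)$ is an arbitrary sequence in a unit simplex $\Xi$, and the matrices are continuous in $\xi$. The system is *polytopic* if they are affine in $\xi$. The pair $(x,u)$ is constrained to a body $\mathcal X_u$, and $w$ lies in a compact set $\mathcal W\ni0$.

**Definition 1.** A family of bodies $\mathcal S(\xi)$ is a *PD-RCI set* for the linear PDCL $u=K(\xi)x$ if, for all $\xi,\xi^+\in\Xi$, $x\in\mathcal S(\xi)$ and $w\in\mathcal W$, we have $(x,u)\in\mathcal X_u$ and $x^+\in\mathcal S(\xi^+)$.

The *rate* of a controller is the infimum of the numbers $\rho>0$ for which there is a constant $c$ with
$$|x(t)|+|u(t)|\le c\rho^t|x(0)|$$
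along all trajectories with $w=0$. Constraints play no part in this definition.

Let $\rho_*$ be the infimal rate over all causal controllers. These may depend in any way on $x(0),\dots,x(t)$ and $\xi(0),\dots,\xi(t)$. Let $\rho_L$ be the infimal rate over the linear laws with bounded gains
$$u(t)=K_{t-kL}\big(\xi(kL),\dots,\xi(t)\big)x(t),\qquad kL\le t<(k+1)L.\tag{3}$$
Thus $\rho_1$ is the best rate of a linear PDCL, and $\rho_*\le\rho_L\le\rho_1$.

**Definition 2.** A body $\mathcal S$ is *$\rho$-contractive* if there is $c>0$ such that, for every $\xi$, the body
$$\mathcal G(\xi)=\{(x,u):x\in\mathcal S,\ |u|\le c,\ A(\xi)x+B(\xi)u\in\rho\mathcal S\}$$
projects onto $\mathcal S$.

The relation between rates and contractive sets is standard (Blanchini 1994).

**Lemma 4.** If a $\rho$-contractive body exists, then $\rho_*\le\rho$. Conversely, one exists for every $\rho>\rho_*$.

*Proof.* For the first claim, select inputs on the boundary of $\mathcal S$ and extend them homogeneously.

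For the second, take a controller with rate below $\rho$. Let $\mathcal S$ be the closed convex hull of the points $\pm\rho^{-t}x(t)$, over all $t$ and all its trajectories with $|x(0)|\le1$. This is a body. At each generating point and for each next parameter value, the input $\pm\rho^{-t}u(t)$ is uniformly bounded and leads into $\rho\mathcal S$. This property passes to convex combinations and to limits. ∎

**Problem 1.** Find the least constant $\Gamma$ such that $\rho_1\le\Gamma\rho_*$ for all systems with $m$ inputs in a given class, whatever their state dimension.

**Problem 2.** Do the same with $\rho_L$ in place of $\rho_1$.

**Theorem 1.** Let $\kappa_r=\tfrac12\big(1+\sqrt{1+8\sqrt r}\,\big)$, so that $\kappa_r\le2r^{1/4}$ for $r\ge1$.

*i.* Every system (2) satisfies $\rho_1\le(1+\lambda_m)\rho_*$. No smaller constant is valid, even if the matrices are polynomial in one scalar parameter.

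*ii.* For polytopic systems, the least constant is $2$ if $m=1$. For every $m$, it lies between $\sqrt{m/8}$ and $1+\lambda_m$.

*iii.* If the ranges of all $B(\xi)$ lie in one subspace of dimension $r\ge1$, then $\rho_1\le\kappa_r\rho_*$. For polytopic systems with constant $B$, the least constant lies between $\sqrt{1+\lambda_m}$ and $\kappa_m$, and the upper bound holds with gains affine in $\xi$.

*iv.* Every system (2) satisfies $\rho_L\le(1+L\sqrt m)^{1/L}\rho_*$. For $L\ge2$, no constant below $(1+\lambda_m)^{1/L}$ is valid, even for polytopic systems with constant $B$.

By Lemma 4, the upper bounds follow from Theorems 2–4 on letting $\rho\downarrow\rho_*$. The lower bounds are proved in Section 6.

## 4 Linear PDCLs for Invariance and Performance

### 4.1 Keeping the shape of the set

**Theorem 2.** Let $\mathcal S$ be a body, let $\rho,\zeta>0$, and put $\Lambda=1+\lambda_m$. Suppose that for every $\xi$ and $x\in\mathcal S$ there is $u$ with
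$$(x,u)\in\mathcal X_u,\quad A(\xi)x+B(\xi)u\in\rho\mathcal S,\quad|C(\xi)x+D(\xi)u|\le\zeta.\tag{4}$$
Then there is a bounded gain $K(\xi)$ with the following properties.

*i.* $(A(\xi)+B(\xi)K(\xi))\mathcal S\subseteq\Lambda\rho\,\mathcal S$ for all $\xi$.

*ii.* If $\Lambda\rho<1$ and $E(\xi)\mathcal W\subseteq(\Lambda^{-1}-\rho)\mathcal S$ for all $\xi$, then the constant family $\Lambda^{-1}\mathcal S$ is a PD-RCI set. From this set, with $w=0$,
$$\sum_{t\ge0}|z(t)|^2\le\frac{\zeta^2}{1-\Lambda^2\rho^2}.$$

If the system is polytopic and $B,D$ are constant, $K$ can be taken affine.

*Proof.* Fix $\xi$. The pairs satisfying (4) form a body $\mathcal H\subset\mathbb R^{n+m}$. In its norm, there is a projection $P$ onto $\{0\}\times\mathbb R^m$ with $\|P\|\le\lambda_m$. Every such projection has the form $P(x,u)=(0,u-Kx)$.

For $x\in\mathcal S$, choose $u$ as in (4). Then
$$(x,Kx)=(I-P)(x,u)\in\Lambda\mathcal H.$$
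This proves *i* and bounds $K$ uniformly in $\xi$. It also shows that $(x,Kx)$ satisfies (4) on $\Lambda^{-1}\mathcal S$, which gives invariance and the constraints. For $w=0$, part *i* gives $|z(t)|\le\zeta(\Lambda\rho)^t$.

In the last case of the theorem, interpolate the gains obtained at the vertices of $\Xi$. The conditions (4) are preserved by convexity. ∎

Every $\rho$-contractive body satisfies (4) for sufficiently large $\mathcal X_u$ and $\zeta$. This gives the upper bounds in parts *i* and *ii* of Theorem 1.

### 4.2 Reshaping the set along the input directions

A linear and a nonlinear law produce successors that differ by a vector in the range of $B(\xi)$. If this range is known in advance, the next gain can be fitted to these differences. The difficulty is that one gain must act both on them and on the original set.

**Theorem 3.** Let $\mathcal S$ be $\rho$-contractive, and let the ranges of all $B(\xi)$ lie in a subspace $\mathcal R$ of dimension $r\ge1$. For every $\kappa>\kappa_r$, there are an ellipsoid $\mathcal E\subset\mathcal R$ and a bounded gain $K(\xi)$ such that
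$$(A(\xi)+B(\xi)K(\xi))(\mathcal S+\mathcal E)\subseteq\kappa\rho\,(\mathcal S+\mathcal E)\quad\text{for all }\xi.$$
For polytopic systems with constant $B$, the gain can be taken affine.

*Proof.* Put $a=\kappa(\kappa-1)/\sqrt r$, so that $a>2$. Apply Lemma 2 to $\mathcal S$, a basis of $\mathcal R$, and a positive definite $\Sigma_0\in(a-2)\mathcal M(\mathcal S)$. Then $\Sigma=\int xx^Td\mu$ for a finitely supported measure $\mu$ on $\mathcal S$ of mass $a-1$. Define
$$\mathcal E_0=\{e\in\mathcal R:|e|_G\le1\}=\{e\in\mathcal R:|e|_{\Sigma^{-1}}\le1\}.$$
These objects do not depend on $\xi$.

Fix $\xi$ and omit it from the notation. For each $x\in\mathcal S$, select $(x,u(x))\in\mathcal G$ and put $y(x)=Ax+Bu(x)\in\rho\mathcal S$.

Let $\nu$ be any finitely supported probability measure on $\mathcal S$. The measure $\pi=\mu+\nu$ has mass $a$ and moment matrix $\Sigma_\pi\succeq\Sigma$. Consider the least-squares gain and its closed-loop matrix,
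$$K=\Big(\int u(x)x^Td\pi\Big)\Sigma_\pi^{-1},\qquad M=A+BK=\Big(\int y(x)x^Td\pi\Big)\Sigma_\pi^{-1}.$$
We have $\|K\|\le c_1$ for a constant independent of $\nu$ and $\xi$.

For $e\in\mathcal E_0$, the Cauchy–Schwarz inequality gives
$$\|Me\|_{\mathcal S}\le\rho\int|x^T\Sigma_\pi^{-1}e|\,d\pi\le\rho\sqrt a\,|e|_{\Sigma_\pi^{-1}}\le\rho\sqrt a.\tag{5}$$
Moreover, $x\mapsto Mx$ is the componentwise orthogonal projection of $y$ onto the linear functions in $L^2(\pi)$. Therefore
$$\int|y(x)-Mx|_G^2\,d\nu\le\int|y(x)|_G^2\,d\pi\le a\rho^2r.\tag{6}$$

Let $\mathcal K$ be the compact convex set of gains with $\|K\|\le c_1$ and $(A+BK)\mathcal E_0\subseteq\rho\sqrt a\,\mathcal S$. By (5), for each $\nu$ some gain in $\mathcal K$ satisfies (6). The left side of (6) is convex in $K$ and linear in $\nu$. By the minimax theorem, for each finite subset of $\mathcal S$ there is therefore a gain in $\mathcal K$ with
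$$|y(x)-Mx|_G^2\le a\rho^2r$$
at all points of that subset. By compactness of $\mathcal K$, one gain does so on all of $\mathcal S$.

Since $y(x)-Mx=B(u(x)-Kx)\in\mathcal R$, this gain satisfies
$$M\mathcal S\subseteq\rho\mathcal S+\rho\sqrt{ar}\,\mathcal E_0,\qquad M\mathcal E_0\subseteq\rho\sqrt a\,\mathcal S.$$
Take $\mathcal E=(\kappa-1)a^{-1/2}\mathcal E_0$. The two inclusions become
$$M\mathcal S\subseteq\rho\mathcal S+\kappa\rho\,\mathcal E,\qquad M\mathcal E\subseteq(\kappa-1)\rho\,\mathcal S.$$
Adding them proves the claim. For polytopic systems with constant $B$, interpolate the vertex gains. ∎

**Remark 1.** Taking $\mathcal R=\mathbb R^n$ gives $\rho_1\le2n^{1/4}\rho_*$ for every system (2).

## 5 Linear PDCLs with Scheduling Memory

### 5.1 Recursive computation of the gains

With memory, the gain can be fitted to the accumulated effect of all earlier differences between the two laws. It is enough to propagate one matrix forward in time.

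**Theorem 4.** Let $\mathcal S$ be $\rho$-contractive and let $\delta>0$. There are gains $K_t(\xi(0),\dots,\xi(t))$, each a bounded function, such that $u(t)=K_tx(t)$, $x(0)\in\mathcal S$ and $w=0$ imply
$$x(t)\in\big(1+t\sqrt{(1+\delta)m}\big)\rho^t\,\mathcal S\qquad\text{for all }t\ge0.$$

*Proof.* We construct matrices $X_t\in(1+\delta)t\,\mathcal M(\mathcal S)$, starting from $X_0=0$. At time $t$, write $A,B,\mathcal G$ for their values at $\xi(t)$.

Since $\mathcal G$ projects onto $\mathcal S$, the matrix $X_t$ is the state block of a matrix in $(1+\delta)t\,\mathcal M(\mathcal G)$. Add a positive definite element of $\delta\mathcal M(\mathcal G)$ to that matrix, and call the sum $\Sigma_0$. Lemma 2 with $R=[0\ \ I_m]^T$ gives $\Sigma\in(1+\delta)(t+1)\mathcal M(\mathcal G)$ with $\Sigma_{xx}\succeq X_t$. Set
$$K_t=\Sigma_{ux}\Sigma_{xx}^{-1},\qquad\Theta=\Sigma_{uu}-K_t\Sigma_{xu},\qquad X_{t+1}=\rho^{-2}[A\ \ B]\Sigma[A\ \ B]^T.$$
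Then $X_{t+1}\in(1+\delta)(t+1)\mathcal M(\mathcal S)$. By block inversion, the conclusion of Lemma 2 reads
$$|v-K_ty|_{\Theta^{-1}}^2\le m\qquad\text{for all }(y,v)\in\mathcal G.\tag{7}$$
Because $\Theta\preceq(1+\delta)(t+1)c^2I$, this also bounds $K_t$ independently of the parameter history.

Choose a reference trajectory with $y_0=x(0)$, $(y_t,v_t)\in\mathcal G$ and $y_{t+1}=\rho^{-1}(Ay_t+Bv_t)$. Put $e_t=y_t-\rho^{-t}x(t)$. We claim that
$$e_te_t^T\preceq mt\,X_t.\tag{8}$$
This holds at $t=0$. Assume it at time $t$, and let $g=(e_t,\ v_t-\rho^{-t}u(t))$. Block inversion, (7) and (8) give
$$|g|_{\Sigma^{-1}}^2=|e_t|_{\Sigma_{xx}^{-1}}^2+|v_t-K_ty_t|_{\Theta^{-1}}^2\le m(t+1).$$
Hence $gg^T\preceq m(t+1)\Sigma$. Since $e_{t+1}=\rho^{-1}[A\ \ B]g$, we obtain (8) at time $t+1$.

By (1) and (8), $e_t\in t\sqrt{(1+\delta)m}\,\mathcal S$. The result follows from $y_t\in\mathcal S$. ∎

Restarting the recursion every $L$ steps and letting $\delta\downarrow0$ gives the upper bound in part *iv* of Theorem 1. In particular, a system with $\rho_*<1$ is stabilized by a law (3) as soon as $(1+L\sqrt m)\rho_*^L<1$.

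### 5.2 Practical issues

For one input and constant $B\ne0$, a gain with the property in Theorem 2(*i*) is explicit. Choose $f\in\mathcal S^\circ$ with $f^TB=\|B\|_{\mathcal S}$, and take
$$K(\xi)=-\frac{f^TA(\xi)}{f^TB}.$$
Indeed, $I-Bf^T/(f^TB)$ annihilates $B$ and has norm at most $2$.

If $B$ varies, the gains of Theorems 2 and 3 can be made polynomial in $\xi$ at an arbitrarily small loss in rate. The inclusions are convex in $K$, so a partition of unity gives a continuous gain, which can be approximated uniformly.

They cannot in general be made affine. The system $x^+=x+(\xi_1+2\xi_2)u$ has $\rho_*=\rho_1=0$, but its infimal rate over affine gains is positive.

## 6 Worst-Case Examples

Fix a $\Lambda$-hard matrix $Q$ with $\Lambda>1$, a right inverse $T_0$, and a number $\Lambda_1\in(1,\Lambda)$. Let $\mathcal V$ be the vertex set of $\mathcal Y$. Every $y\in\mathcal Y$ admits $u$ with $\|T_0y+Fu\|_\infty\le1$. In contrast, every linear choice of $u$ gives norm at least $\Lambda$ for some $y\in\mathcal V$.

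Each example is built from finitely many pairs $(A,B)$, called *modes*. The lower bounds use only the gains at these modes. They therefore hold for any dependence of $K$ on $\xi$.

### 6.1 Parameter-dependent input matrix

**The modes.** Fix a depth $\ell\ge1$ and put $\beta=\Lambda^{\ell+1}$. Choose $0<\eta<1/(2N)$ with
$$(1-2N\eta)(1-\eta)\Lambda-\eta\beta\ge\Lambda_1.\tag{9}$$
Consider the rooted tree of depth $\ell$ in which every inner node has $J$ children. The integer $J$ will be chosen large in terms of $Q,\beta,\eta$ only.

The state has one block $x_s\in\mathbb R^d$ for each node $s$, and one further block $x_\circ\in\mathbb R^d$. Let $\mathcal S$ be the product of one copy of $\mathcal Y$ per block. The dual norm $\|p\|_*$ of a row vector $p$ is the sum of the dual norms of its blocks $p[s]$, including $p[\circ]$.

A *pattern at an inner node $s$* is a linear map $H$ from $\mathbb R^N$ to the node blocks. Each block of $Hv$ has the form $v_ih$, with $i$ and $h\in\mathcal V\cup\{0\}$ fixed for that block, and $h=0$ unless the block is a child of $s$. There are three types of modes.

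- *Type 0:* $x^+=gf^Tx$, where $g$ is a vertex of $\mathcal S$ and $f$ is a vertex of $\mathcal S^\circ$. Here $B=0$.
- *Type I:* for a pattern $H$ at $s$, the node blocks become $H(T_0x_s+Fu)$, and $x_\circ^+=0$. There are $\dim\ker Q$ inputs.
- *Type II:* for a pattern $H$ at $s$, the node blocks become $Hu$, and $x_\circ^+=(\beta/\eta)(Qu-x_s)$. There are $N$ inputs.

**Lemma 5.** Take all modes of types 0 and I, or all modes of types 0 and II. If $J$ is large enough, then for any assignment of gains to the modes, the closed-loop matrices have joint spectral radius $\varrho\ge\Lambda_1^{\ell/(\ell+1)}$.

*Proof.* We may assume $\varrho\le\Lambda$. Let $\Pi$ be a product of $k\le\ell$ closed-loop matrices. Its induced norm is $f^T\Pi g$ for some vertices $f,g$. This number is an eigenvalue of the closed-loop product $gf^T\Pi$. Hence
$$\|\Pi\|_{\mathcal S}\le\varrho^{k+1}\le\beta.\tag{10}$$

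Let $M$ be the closed-loop matrix of a mode with pattern $H$ at $s$. Its restriction to block $s$ has the form $y\mapsto(HTy,Zy)$. We claim that
$$\|T\|\ge(1-\eta)\Lambda,\qquad\|Z\|\le\beta.\tag{11}$$
For type I, $T$ is a right inverse of $Q$ and $Z=0$. For type II, (10) gives $\|Z\|\le\beta$, and hence $\|QT-I\|\le\eta$. Then $T(QT)^{-1}$ is a right inverse of norm at most $\|T\|/(1-\eta)$, which proves (11).

Let $\mathcal P_k$ be the convex hull of the rows $f^T\Pi$, with $f\in\mathcal S^\circ$ and $\Pi$ of length $k$. This set is symmetric. For $k\le\ell$, its elements have norm at most $\beta$. We prove by induction that each node $s$ at height $k$ above the leaves has a row
$$p_s\in\mathcal P_k\quad\text{with}\quad\|p_s[s]\|_*\ge\Lambda_1^k.\tag{12}$$
This is clear at the leaves. Suppose that it holds for the children of $s$.

*Selecting children.* Cover the dual ball of radius $\beta$ in $\mathbb R^d$ by $q$ sets of diameter at most $\eta$. At least $J/q$ children $c$ have $p_c[\circ]$ in the same set.

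Join two of these children if $\|p_c[c']\|_*>\eta$ or $\|p_{c'}[c]\|_*>\eta$. Each row has at most $\beta/\eta$ blocks of norm above $\eta$, so the graph has average degree at most $2\beta/\eta$. If $J\ge2Nq(1+2\beta/\eta)$, Turán's theorem gives $2N$ pairwise nonadjacent children $c_1,c_1',\dots,c_N,c_N'$.

*Selecting the mode.* For each selected child $c$, choose $h_c\in\mathcal V$ with $p_c[c]h_c=\|p_c[c]\|_*$. Let $Hv$ equal $v_ih_{c_i}$ in block $c_i$, equal $-v_ih_{c_i'}$ in block $c_i'$, and vanish elsewhere. The rows $\pi_i=\tfrac12(p_{c_i}-p_{c_i'})$ lie in $\mathcal P_k$ and satisfy
$$\pi_iH=a_ie_i^T+b_i,\qquad a_i\ge\Lambda_1^k,\qquad\|b_i\|_1\le2N\eta,\qquad\|\pi_i[\circ]\|_*\le\eta,$$
where $e_i$ is the $i$-th unit vector.

Let $M,T,Z$ belong to the mode with this pattern, and choose $i$ with $\|e_i^TT\|_*=\|T\|$. The row $p_s=\pi_iM$ lies in $\mathcal P_{k+1}$. By (11) and (9),
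$$\|p_s[s]\|_*\ge(\Lambda_1^k-2N\eta)\|T\|-\eta\beta\ge\Lambda_1^{k+1}.$$
This proves (12). At the root, (10) and (12) give $\varrho^{\ell+1}\ge\Lambda_1^\ell$. ∎

The bound of Lemma 5 approaches $\Lambda$ as $\Lambda_1\uparrow\Lambda$ and $\ell\to\infty$. It remains to embed the modes in systems with $\rho_*$ at most $1$, or arbitrarily close to $1$.

**Proof of the lower bound in Theorem 1(*i*).** Use Lemma 3(*i*) and types 0 and I. In each mode, bounded inputs keep $\mathcal S$ invariant. The same inputs work for $(\theta A,\theta B)$ with $0\le\theta\le1$.

Join the modes by a piecewise linear path that returns to $(0,0)$ between consecutive modes. Along this path, $\mathcal S$ is $1$-contractive. Now approximate the path uniformly by a polynomial path that agrees with it at the modes. Since the inputs are bounded, $\mathcal S$ is then $(1+\varepsilon)$-contractive, with $\varepsilon$ arbitrarily small. ∎

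**Proof of the lower bounds in Theorem 1(*ii*).** We use the modes as the vertices of a polytopic system. Type 0 modes map $\mathcal S$ into itself for every input. It thus suffices to find inputs for convex combinations of the remaining modes.

*One input.* Use Lemma 3(*i*) with $m=1$, and types 0 and I. Choose $T_0$ so that $P_0=I-T_0Q$ has norm $1$. For $x\in\mathcal S$, write $x_s=Qv_s$ with $\|v_s\|_\infty\le1$. Then $T_0x_s=v_s-P_0v_s$.

Let $\omega_s$ be the total weight of the modes with a pattern at $s$. Different nodes have disjoint sets of children. It is therefore enough to find $u$ with
$$\omega_s\|v_s-P_0v_s+Fu\|_\infty\le1\quad\text{for all }s.\tag{13}$$
If all $\omega_s\le\frac12$, take $u=0$. Otherwise, let $\omega=\omega_{s_0}>\frac12$, and take $Fu=(2-1/\omega)P_0v_{s_0}$. The left side of (13) is at most $1$ at $s_0$. At any other node, it is at most
$$(1-\omega)(4-1/\omega)=5-4\omega-1/\omega\le1.$$
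Thus $\rho_*\le1$, while $\rho_1$ comes arbitrarily close to $2$.

*Several inputs.* Let $N$ be the largest power of two with $N\le m$. Unused inputs receive zero columns, so the case $\sqrt N/2\le1$ follows from the preceding example. Otherwise, use Lemma 3(*ii*) and types 0 and II.

A convex combination of type II modes has the form
$$x^+=\big(\bar Hu,\ (\beta/\eta)(Qu-\bar x)\big),$$
where $\bar H$ is an average of patterns and $\bar x$ is an average of blocks of $x$. If $x\in\mathcal S$, then $\bar x\in\mathcal Y$. Choosing $\|u\|_\infty\le1$ with $Qu=\bar x$ gives $x^+\in\mathcal S$. Hence $\rho_*\le1$, and the least constant is at least $\sqrt N/2\ge\sqrt{m/8}$. ∎

These examples also show that the threshold in Theorem 2 is exact.

**Corollary 1.** Let $1/(1+\lambda_m)<\rho<1$. There is a system (2) with $m$ inputs and a $\rho$-contractive polytope for which no linear PDCL admits a PD-RCI set, whatever $\mathcal X_u$ and $\mathcal W$ are. If $m=1$, the system can be taken polytopic.

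*Proof.* Take the piecewise linear example, or the polytopic one if $m=1$, and multiply $(A,B)$ by $\rho$. Choose its constants so that $\rho\Lambda_1^{\ell/(\ell+1)}>1$. By Lemma 5, the closed-loop products at the modes are unbounded for every gain. The finitely many slices of a PD-RCI set at these modes would be bounded and contain a common ball, which is impossible. ∎

### 6.2 Constant input matrix

Here the controller can act in every mode, and can use the actuated coordinates to pass information to the next step. The following lemma shows that $m$ such numbers are not enough. Take $Q$ from Lemma 3(*i*), and choose $J$ with $\Lambda(1-\sqrt{Nm/J})\ge\Lambda_1$.

**Lemma 6.** For any function $\psi:\mathcal V^J\to\mathbb R^m$ and any matrices $K_j',K_j''$, there are $j\le J$ and $h=(h_1,\dots,h_J)\in\mathcal V^J$ such that
$$o_j(h)=T_0h_j+F\big(K_j'h+K_j''\psi(h)\big)$$
satisfies $\|o_j(h)\|_\infty\ge\Lambda_1$.

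*Proof.* By hardness and linear programming duality, there is a random pair $(\bar h,\varphi)\in\mathcal V\times\{\pm e_1,\dots,\pm e_N\}$ with
$$\mathbb E\,\varphi^T(T_0+FK)\bar h\ge\Lambda\quad\text{for all }K.$$
Multiplying both entries by a common independent random sign makes their means zero. Take $J$ independent copies $(h_j,\varphi_j)$.

Subtract from $\psi$ its $L^2$ projection onto the linear functions of $h$, and absorb that projection in the $K_j'$. Then $o_j=o_j'+o_j''$, where $o_j'=T_0h_j+FK_j'h$ and $o_j''=FK_j''\psi$. Independence gives $\mathbb E\,\varphi_j^To_j'\ge\Lambda$.

The coordinates of all $o_j''$ lie in one subspace of $L^2$ of dimension at most $m$, which is orthogonal to the coordinates of the $o_j'$. Let $\mathsf P$ be the orthogonal projection onto it. We may assume that $\|o_j\|_\infty\le\Lambda$ always, since otherwise we are done. Each coordinate of $o_j''$ then has $L^2$ norm at most $\Lambda$.

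For fixed $i$, the coordinates $\varphi_{1i},\dots,\varphi_{Ji}$ are orthogonal and have a common norm $\sigma_i$, with $\sum_i\sigma_i^2=1$. Bessel's inequality gives $\sum_{i,j}\|\mathsf P\varphi_{ji}\|^2\le m$. For some $j$, therefore,
$$|\mathbb E\,\varphi_j^To_j''|\le\Lambda\sum_i\|\mathsf P\varphi_{ji}\|\le\Lambda\sqrt{Nm/J}.$$
Thus $\mathbb E\,\varphi_j^To_j\ge\Lambda_1$, and the claim follows. ∎

**Proof of the lower bounds in Theorem 1(*iii*) and (*iv*).** Let the state be $(a,y)\in\mathbb R^N\times(\mathbb R^d)^J$. Consider the polytopic system with the following vertices:
$$\begin{array}{lll}
\text{read }j: & a^+=T_0y_j+Fu, & y^+=0,\\
\text{write }(i,h),\ h\in\mathcal V^J: & a^+=Fu, & y^+=a_ih,\\
\text{hold}: & a^+=Fu, & y^+=y.
\end{array}$$
The input matrix is constant. The body $[-1,1]^N\times\mathcal Y^J$ is $1$-contractive at each vertex, and hence on all of $\Xi$ by interpolation of the inputs. So $\rho_*\le1$.

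Fix a law (3) and put $L'=\max\{L,2\}$. We schedule a read at each multiple of $L'$, followed by a write and $L'-2$ holds. The gain used at a read then depends only on $j$. By Lemma 6 with $\psi=0$, some initial state $(0,h)$ gives $a\ne0$ after the first read.

After any read, rescale so that $\|a\|_\infty=1$, and choose $i$ with $|a_i|=1$. The next write can produce any $y=h\in\mathcal V^J$. Just before the following read, the state is $(F\psi(h),h)$ for some function $\psi$. Lemma 6 provides $h$ and $j$ for which that read gives $\|a\|_\infty\ge\Lambda_1$.

Consequently, $\rho_L\ge\Lambda_1^{1/L'}$. Letting $\Lambda_1\uparrow1+\lambda_m$ completes the proof of Theorem 1. ∎

## 7 Conclusion

For discrete-time LPV systems with measured, arbitrarily varying parameters, the decay rate lost by a linear PDCL is bounded in terms of the number of inputs alone. The worst-case factor is $1+\lambda_m$ for continuous parameter dependence. For polytopic systems, its order is $\sqrt m$ with a varying input matrix and $m^{1/4}$ with a constant one. Periodically restarted memory drives the factor to $1$, uniformly in the state dimension.

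For polytopic systems with several inputs, or with a constant input matrix, we have determined the order but not the exact constant. The examples have very large state dimension, and no claim is made about the loss for typical plants or under rate bounds on the parameter.
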